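# A GAP THEOREM FOR THE EFFICIENCY OF NOISY GLOBAL SEARCH

Claude

*Autonomous unpublished manuscript*

We ask how fast a global search with Gaussian evaluation noise can reduce the probability that its $n$-th trial point is not $\epsilon$-optimal, with constants allowed to depend on the function and on $\epsilon$. For an arbitrary class of continuous functions with unique minimizers on a compact metric space, there are only two cases. Either no rate $o(1/n)$ is attainable, or every rate $e^{-o(n)}$ is. For $\sigma$-compact classes, with ties allowed, a condition on pairs of functions decides whether the values at all trial points can converge to the global minimum with probability one. Among the Denjoy–Carleman classes on a cube, this is possible exactly for the quasi-analytic ones. For exact evaluations, we obtain the corresponding criterion in Banach spaces whose unit ball is compact in the uniform norm.

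*Key words:* Global Optimization, Random Search, Relative Efficiency, Almost Sure Convergence, Noisy Evaluations, Quasi-analytic Functions.

## 1. Introduction

A search for the minimum $q_{\min}$ of a continuous function $Q$ produces trial points $X_1,X_2,\ldots$. In crude random search the best trial value converges to $q_{\min}$, but a fixed fraction of the trials is spent at poor points. Devroye [5] proposed a progressive search for which $Q(X_n)$ itself converges to $q_{\min}$ in probability. He measured the gain by the *relative efficiency* $g(n,\epsilon)$: the probability that a crude trial is not $\epsilon$-optimal, divided by the same probability for $X_n$. His theorems give $g(n,\epsilon)\to\infty$. They do not say how fast $g$ can grow, or when $Q(X_n)$ can converge with probability one. Later analyses of such methods mostly concern the best point found or a certificate of its quality [1, 12, 18].

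Two obstacles are known. Stephens and Baritompa [15] show that the trials cannot always settle at the global minimum if the class of functions permits arbitrary local alterations, as $C^\infty$ does. With noise, Lai and Robbins [10] show that even two unrelated alternatives force about $\log n$ poor trials on any uniformly good method.

Prior knowledge can remove these obstacles. For finitely many alternatives, the constant in the logarithmic bound of Graves and Lai [6] may vanish. Bubeck, Perchet and Rigollet [3] and Lattimore and Munos [11] give conditions under which the expected number of poor trials is bounded. Slivkins, Xu and Zuo [14] use a related identifiability condition for the greedy method. On a continuum, a search can also learn from trials that approach the minimizer without reaching it. Yarotsky [17] exploits analytic continuation in a particular noiseless method in one dimension.

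Our main result, Theorem 1, is a gap in the possible efficiencies under Gaussian noise. It holds for every class of continuous functions with unique minimizers. Any prescribed sublinear growth of $g$ is attainable. If one superlinear growth rate is attainable, then so is every subexponential one, for instance $\exp(n/\log n)$. The proof converts the given method into a better one by running it on a function that has been erased outside a ball.

Theorem 2 characterizes the $\sigma$-compact classes on which convergence with probability one is possible. Theorem 3 applies these results to smooth functions, and Theorem 4 treats exact evaluations in Banach spaces. All results concern numbers of evaluations; we make no claim about computing time. The proofs are in the Appendix.

## 2. The relative efficiency of noisy search

Let $B$ be a compact metric space and let $\mathcal F\subseteq C(B)$ be a known nonempty class. Write $\|\cdot\|$ for the supremum norm and $S(x,a)$ for the closed ball with center $x$ and radius $a$.

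A *method* chooses $X_n$ as a measurable function of a random seed and the previous observations. It then observes
$$Q(X_n)+\xi_n,$$
where the $\xi_n$ are independent standard normal variables. Every evaluation counts as a trial, including a repetition at an old point. Put
$$p_n(Q,\epsilon)=\mathbf P_Q\{Q(X_n)>q_{\min}+\epsilon\},$$
and let $N_n(\epsilon)$ count the indices $i\le n$ with $Q(X_i)>q_{\min}+\epsilon$. The relative efficiency is a constant multiple of $1/p_n$.

A positive sequence $\{r_n\}$ is an *attainable rate* if a single method satisfies
$$p_n(Q,\epsilon)\le C(Q,\epsilon)\,r_n\quad\text{for all } n,\ Q\in\mathcal F,\ \epsilon>0. \tag{1}$$
Thus the rate is common to the class while the constant is not, as in the theory of universal learning rates [2].

**Theorem 1.** *Let $\mathcal F$ be any class of continuous functions on $B$, each having a unique minimizer. Exactly one of the following holds.*

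(A) *Every rate $e^{-a_n}$ with $0\le a_n=o(n)$ is attainable.*

(B) *Every attainable rate satisfies $\liminf_n (r_1+\cdots+r_n)/\log n>0$.*

*Case* (A) *holds if and only if $\mathcal F$ is locally testable, as defined below. Moreover, every rate with $nr_n\to\infty$ is attainable on all of $C(B)$.*

The class $\mathcal F$ is *locally testable* if there are integers $t_j$ and randomized tests $T_j(R)$, one for each $j$ and each closed ball $R$, with the following properties. The test makes at most $t_j$ evaluations, all in $R$, and then accepts or rejects. For every $Q\in\mathcal F$ and $\epsilon>0$ there is $j_0$ such that, for all $j\ge j_0$ and all $R$:

- if $R$ contains $S(y,\epsilon)$ for some minimizer $y$, the test accepts with probability at least $2/3$;
- if $Q>q_{\min}+\epsilon$ throughout $R$, it accepts with probability at most $1/3$.

Any method that violates (B) supplies such tests. We simulate it, evaluate $Q$ when it asks for a point of $R$, and answer its other requests with pure noise. We then record whether it stays in $R$ almost all the time. An efficient method looks away from its favored region so rarely that the false answers have only a limited effect.

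The tests in turn give a search. Scale the metric so that $B$ has diameter at most 1, and fix finite $1/j$-nets $Z_1\subseteq Z_2\subseteq\cdots$. Stage $m$ occupies the times $2^m\le n<2^{m+1}$. It uses a slowly increasing level $j=j(m)$ and
$$\nu=\left\lfloor 2^m/(jt_j+|Z_j|)\right\rfloor$$
repetitions. Let $x$ be the point passed on by the preceding stage.

(i) For $i=1,\ldots,j-1$, run $T_j(S(x,i/j))$ independently $\nu$ times. Stop at the first $i$ for which a majority accepts. If there is none, put $i=j$.

(ii) Evaluate each point of $Z_j\cap S(x,(i+1)/j)$ exactly $\nu$ times. Pass on the point with the lowest average.

(iii) Spend the remaining trials of the stage at $x$.

The initial point, and the stages with $\nu=0$, are arbitrary. Only one point is remembered from one stage to the next.

## 3. Convergence with probability one

Call a method *strongly optimal* on $\mathcal F$ if $Q(X_n)\to q_{\min}$ with probability one for every $Q\in\mathcal F$. Write
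$$L(f,\epsilon)=\{x: f(x)<\min f+\epsilon\}.$$
We say that $f$ is a *decoy* for $Q$ if
$$Q=f \text{ on } L(f,\epsilon)\text{ for some }\epsilon>0,\qquad \min Q<\min f. \tag{2}$$
The class is *free of decoys* if no two of its members are related in this way.

A class is *$\sigma$-compact* if it is a union of sets $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ that are compact in $C(B)$. This covers the usual situation in which a type of regularity is known but its constants are not.

**Theorem 2.** *A $\sigma$-compact class admits a strongly optimal method if and only if it is free of decoys. If $f$ is a decoy for $Q$, there are $c,\epsilon>0$ such that every method satisfies*
$$\max\{\mathbf E_fN_n(\epsilon),\mathbf E_QN_n(\epsilon)\}\ge c\log n\quad\text{for all large } n. \tag{3}$$

Minimizers need not be unique here. The method uses tolerances $\delta_j$ and finite sets $W_j$, specified in the Appendix. A *measurement* in stage $j$ is an average of repeated evaluations at a point of $W_j$. A function is *$k$-consistent* if it belongs to $\mathcal F_k$ and, for every $i$, lies within $k\delta_i/(4i)$ of all measurements made so far in stage $i$. Stage $j$ runs as follows.

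(i)\* Find the least $k$ for which a $k$-consistent function exists. Among these functions, choose $f$ with the smallest minimum.

(ii)\* If some point of $W_j\cap L(f,2/j)$ has not been measured in this stage, measure one such point and return to (i)\*.

(iii)\* Otherwise begin stage $j+1$.

Choosing the most favorable consistent model is a classical device in adaptive control [8]. The last step of our analysis resembles the eluder argument of [13].

The positive part of Theorem 2 does not need normal noise. It also holds for observations $q(X_n,Y_n)$ with fresh independent samples $Y_n$, provided that $Q(x)=\mathbf Eq(x,Y_1)$ and $\sup_x\mathbf E|q(x,Y_1)-Q(x)|^t<\infty$ for some unknown $t>1$.

**Corollary 1.** *For a $\sigma$-compact class with unique minimizers, the following are equivalent: the class is free of decoys; it admits a strongly optimal method; some rate $o(1/n)$ is attainable; every rate $e^{-o(n)}$ is attainable.*

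**Corollary 2.** *Let $\Pi$ be any Borel probability measure on $C(B)$. Some method is strongly optimal for $\Pi$-almost every $Q$ if and only if some Borel class of $\Pi$-measure one is free of decoys.*

**Example.** (i) The functions on $[0,1]^d$ with a known Lipschitz constant $C$ include decoys. Take $f=C\min(x_1,\frac14)$ and $Q=C\min(x_1,\frac14,\frac34-x_1)$. Knowing $C$ therefore permits neither strong optimality nor superlinear efficiency under noise.

(ii) Corollary 1 fails without $\sigma$-compactness. Let $B=\{1,2\}$. For $\theta\in[0,1]$, take the function with values $(\theta,2)$ if $\theta$ is irrational, and $(\theta,-1)$ if $\theta$ is rational. There are no decoys, but no method is strongly optimal. Such category obstructions are familiar in hypothesis testing [4].

(iii) Corollary 1 also fails without uniqueness. Let $B=\{1,2,3\}$, and let $G,H$ be disjoint countable dense subsets of $[0,1]$. Take $(\theta,\theta,2)$ and $(\theta,2,\theta)$ for all $\theta\in[0,1]$, together with $(\theta,2,2)$ for $\theta\in G$ and $(\theta,-1,-1)$ for $\theta\in H$. This class admits a strongly optimal method, but no summable rate is attainable.

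## 4. Smooth functions and exact evaluations

Let $B=[0,1]^d$, and let $\{M_p\}$ be a positive logarithmically convex sequence with $M_0=1$. The Denjoy–Carleman class $C^M$ is the union of the sets
$$\mathcal F_k=\{Q\in C^\infty(B):\|\partial^\alpha Q\|\le k^{|\alpha|+1}M_{|\alpha|}\text{ for all }\alpha\}.$$
It is an algebra containing the polynomials. The choice $M_p=p!$ gives the real analytic functions.

We use the Denjoy–Carleman theorem [7, Section 1.3] in the following form. If
$$\sum_p M_p/M_{p+1}=\infty, \tag{4}$$
then a member of $C^M$ whose derivatives of all orders vanish at one point is zero. Otherwise, $C^M$ contains nonzero functions supported in any given ball. The statements for a cube follow from those for an interval by restricting to segments and by taking products.

**Theorem 3.** *Let $\mathcal F=C^M$. If* (4) *holds, then:*

(a) *Every rate $e^{-o(n)}$ is attainable. No rate $e^{-cn}$ with $c>0$ is attainable.*

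(b) *For every positive sequence with $\log h_n/\log n\to0$, there is a method such that, for each $Q\in\mathcal F$, with probability one,*
$$Q(X_n)-q_{\min}\le h_n\quad\text{for all large } n.$$

(c) *For every strongly optimal method, every nonconstant $Q\in\mathcal F$ and every $p>0$, with probability one,*
$$\sum_n (Q(X_n)-q_{\min})^p=\infty.$$

*If* (4) *fails, the rate $1/n$ is not attainable, and no method is strongly optimal even with exact evaluations.*

Thus one noisy search makes only finitely many trials that are not $\epsilon$-optimal, almost surely, for every $\epsilon$ and every analytic $Q$. It needs no bound on a derivative, a radius of convergence or the minimum value. Parts (b) and (c) show that the trial values can converge at any subpolynomial speed, but not at a polynomial speed.

For all Lipschitz functions, or all continuous functions, Theorems 1 and 3 show that every efficiency $o(n)$ is attainable and efficiency of order $n$ is not. The final assertion about exact evaluations is the obstruction of [15], included to complete the dichotomy.

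We now return to a general compact $B$. For a linear class, let
$$V(Q,\epsilon)=\{h\in\mathcal F:h=0\text{ on }L(Q,\epsilon)\}.$$

**Theorem 4.** *Let $\mathcal F\subseteq C(B)$ be a Banach space whose closed unit ball is compact in $C(B)$.*

(a) *With noisy evaluations, a strongly optimal method exists if and only if $V(Q,\epsilon)=\{0\}$ for all $Q\in\mathcal F$ and $\epsilon>0$.*

(b) *With exact evaluations, one exists if and only if all these spaces are finite-dimensional. It can then be chosen deterministic.*

Theorem 4 applies to every reproducing kernel Hilbert space with a continuous kernel. On a cube, the Gaussian kernel satisfies both criteria, and the Matérn kernels satisfy neither.

Outside Banach spaces, randomization can be indispensable. Consider exact evaluations of continuous functions on $[0,1]$ that are polynomials of unknown degree on each half. In each half, draw uniform points until the polynomial of least degree interpolating the old values predicts the new one. This identifies $Q$ in finite time with probability one. In contrast, a deterministic method that succeeds on $Q(x)=x$ visits only finitely many points of the right half. It fails when we subtract there a large multiple of a squared polynomial vanishing at these points and at $1/2$.

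## Appendix

Choices from compact sets of functions are made measurably, using the selection theorem of [9]. A method can be run on any bounded Borel function $f$, and $\mathbf P_f$ denotes the law of that run. The first lemma is a standard change of measure.

**Lemma A.1.** *Let $f,h$ be bounded Borel functions and let $\tau\le\infty$ be a stopping time. Let $D$ be an event determined by the history up to $\tau$, on which $\sum_{i\le\tau}(f-h)^2(X_i)\le s$. Then*
$$\mathbf P_f(D)^2\le e^s\,\mathbf P_h(D).$$

**Proof of Lemma A.1.** Put $\Delta_i=(f-h)(X_i)$ as long as $\sum_{l\le i}(f-h)^2(X_l)\le s$, and $\Delta_i=0$ afterwards. Let $\mathbf P'$ be the law of the run in which observation $i$ has conditional mean $h(X_i)+\Delta_i$. Then $\mathbf P'(D)=\mathbf P_f(D)$.

The likelihood ratio of $\mathbf P'$ to $\mathbf P_h$ after $n$ trials is
$$\Lambda_n=\exp\sum_{i\le n}(\Delta_i\xi_i-\tfrac12\Delta_i^2).$$
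Under $\mathbf P_h$, the process $\Lambda_n^2\exp(-\sum_{i\le n}\Delta_i^2)$ is a martingale of mean one. Hence $\mathbf E_h\Lambda_n^2\le e^s$, and $\Lambda_n$ converges in $L^2$ to the density of $\mathbf P'$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.2.** *Every locally testable class satisfies* (A), *whether or not its minimizers are unique.*

**Proof of Lemma A.2.** Use (i)–(iii). Put $A_m=\max_{n<2^{m+2}}a_n=o(2^m)$. For fixed $j$, the number $\nu$ grows in proportion to $2^m$. We may therefore let $j(m)\to\infty$ so slowly that, for all large $m$,
$$je^{-\nu/18}+2|Z_j|e^{-\nu/(2j^2)}\le\tfrac12e^{-A_m}. \tag{5}$$
This choice does not depend on $Q$.

Fix $Q$ and $\epsilon$. Choose $\rho>0$ so that $Q\le q_{\min}+\epsilon$ within distance $5\rho$ of any minimizer. By compactness, choose $\eta\in(0,\rho)$ so that every point with $Q\le q_{\min}+4\eta$ is within $\rho$ of a minimizer. Take $m$ so large that the test guarantees hold with tolerance $\eta$, that $1/j\le\eta$, and that $Q$ varies by at most $\eta$ over distance $1/j$.

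Call stage $m$ *good* if two conditions hold. First, each majority vote covered by one of the two test guarantees has the indicated outcome. Second, all averages in (ii) are accurate to $1/j$. By Hoeffding's inequality and the normal tail bound, the left side of (5) bounds the probability that the stage is not good.

In a good stage, the ball selected in (i) contains a point with $Q\le q_{\min}+\eta$, whatever the starting point was. Some net point evaluated in (ii) therefore has $Q\le q_{\min}+2\eta$. The point passed on has $Q\le q_{\min}+4\eta$.

Suppose that stages $m-1$ and $m$ are both good. Stage $m$ starts at a point $x$ within $\rho$ of a minimizer $y$. Every ball about $x$ of radius at least $2\rho$ contains $S(y,\eta)$, so (i) stops with $i/j\le2\rho+1/j$. All trials of the stage are then within $2\rho+2/j\le4\rho$ of $x$, and hence within $5\rho$ of $y$. For $n$ in stage $m$, with $m$ large, we obtain
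$$p_n(Q,\epsilon)\le\tfrac12e^{-A_{m-1}}+\tfrac12e^{-A_m}\le e^{-a_n}. \qquad ∎$$

**Proof of Theorem 1.** Cases (A) and (B) exclude each other. By Lemma A.2, the dichotomy and the criterion both follow if we show that the failure of (B) implies local testability.

Let a method attain a rate violating (B). Choose $n_j\to\infty$ such that
$$b_j:=r_1+\cdots+r_{n_j}\le j^{-2}\log n_j.$$
For a closed ball $R$, simulate $n_j$ steps of this method. Answer requests in $R$ by real evaluations, and other requests by independent standard normal variables. This is a run on the function $Q_R=Q1_R$, and it evaluates $Q$ only in $R$.

Let $D$ be the event that at most $j^{-1}\log n_j$ of the requests fall outside $R$. Apply Lemma A.1 in both directions with $s=\|Q\|^2j^{-1}\log n_j$:
$$\mathbf P_Q(D)^2\le n_j^{\|Q\|^2/j}\,\mathbf P_{Q_R}(D),\qquad
\mathbf P_{Q_R}(D)^2\le n_j^{\|Q\|^2/j}\,\mathbf P_Q(D). \tag{6}$$

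Suppose first that $R\supseteq S(y,\epsilon)$, where $y$ is the minimizer. By uniqueness and compactness, $Q>q_{\min}+\epsilon'$ outside $S(y,\epsilon)$ for some $\epsilon'>0$. Markov's inequality and (1) give
$$\mathbf P_Q(D^c)\le C(Q,\epsilon')\,b_j\,j/\log n_j\le C(Q,\epsilon')/j.$$
The first inequality of (6) then yields $\mathbf P_{Q_R}(D)\ge2n_j^{-1/3}$ for all large $j$.

Suppose next that $Q>q_{\min}+\epsilon$ throughout $R$. On $D$ we have $N_{n_j}(\epsilon)\ge n_j/2$, so
$$\mathbf P_Q(D)\le2C(Q,\epsilon)\,b_j/n_j.$$
The second inequality of (6) yields $\mathbf P_{Q_R}(D)\le n_j^{-1/2+o(1)}\le n_j^{-1/3}$ for all large $j$.

In both cases the threshold for $j$ is independent of $R$. Let $T_j(R)$ repeat the simulation independently and accept if the frequency of $D$ exceeds $\frac32n_j^{-1/3}$. A number of repetitions depending only on $j$ makes both error probabilities at most $1/3$. Thus $\mathcal F$ is locally testable.

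It remains to attain a rate with $nr_n\to\infty$ on $C(B)$. Use the same dyadic stages. Choose a nondecreasing $j(m)\to\infty$ such that, for large $m$ and all $n$ in stage $m$,
$$j(m)^3|Z_{j(m)}|\le2^m\min(1,r_n).$$
In stage $m$, schedule $j(m)^3$ evaluations of each point of $Z_{j(m)}$ at a uniformly random set of times. A given time $n$ is scheduled with probability at most $r_n$.

Put $j'=j(\lfloor m/2\rfloor)$. At the unscheduled times, use the point of $Z_{j'}$ with the lowest average over the scheduled evaluations of stages $\lfloor m/2\rfloor,\ldots,m-1$. Each average contains at least $j'^3m/2$ observations. The probability that one of them errs by more than $1/j'$ is at most
$$2^{m+1}e^{-j'm/4}\le2^{-m}$$
for large $m$. By uniform continuity, $p_n(Q,\epsilon)\le r_n+2^{-m}$ for all large $n$. This is $O(r_n)$. ∎

**Proof of Theorem 2.** Let $f$ be a decoy for $Q$. Choose $\epsilon>0$ so that $f=Q$ on $L=L(f,2\epsilon)$ and $\min Q+\epsilon<\min f$.

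If a method is strongly optimal for $f$, then for some $m$ the event $\{X_n\in L\text{ for all }n>m\}$ has positive $\mathbf P_f$-probability. By Lemma A.1 it has positive $\mathbf P_Q$-probability. On this event the method fails for $Q$.

To prove (3), let $b$ denote its left side. We may assume that $b\le n/4$. Let $D$ be the event that at most $2b$ of the first $n$ trials lie outside $L$. Markov's inequality gives $\mathbf P_f(D)\ge1/2$ and $\mathbf P_Q(D)\le2b/n$. Lemma A.1 gives
$$n\le8b\exp(2b\|f-Q\|^2),$$
which implies (3).

Now let $\mathcal F$ be free of decoys, with $\mathcal F_1$ nonempty. For each $j$ there is $\delta_j\in(0,1/j]$ such that, for $f,h\in\mathcal F_j$,
$$|f-h|\le\delta_j\text{ on }L(f,1/j)\quad\Longrightarrow\quad\min f\le\min h+1/j. \tag{7}$$
Otherwise, compactness would give counterexamples $(f_l,h_l)\to(f,h)$ with tolerances tending to zero. Each point of $L(f,1/j)$ belongs to $L(f_l,1/j)$ for large $l$. Thus $f$ would be a decoy for $h$.

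By equicontinuity, choose a finite set $W_j$ such that every $x\in B$ has a representative $w\in W_j$ with
$$|f(x)-f(w)|\le\delta_j/4\quad\text{for all } f\in\mathcal F_j.$$
Let a measurement in stage $j$ use enough evaluations that its error exceeds $\delta_j/(4j)$ with conditional probability at most $2^{-j}/|W_j|$. For the more general noise mentioned after the theorem, use a number that suffices for every centered law whose absolute moment of order $1+1/j$ is at most $j$. Such a number exists by the von Bahr–Esseen inequality [16], and it is adequate for all large $j$.

Run (i)\*–(iii)\*. Stage $j$ makes between 1 and $|W_j|$ measurements. By the Borel–Cantelli lemma, only finitely many measurements miss their prescribed accuracy. Hence, with probability one, there is a finite $K$ such that $Q$ is $K$-consistent at all times. Fix such an outcome.

The index $k$ in (i)\* is nondecreasing and at most $K$, so it is eventually constant. From then on the set of $k$-consistent functions decreases. The value $v=\min f$ of the chosen function is therefore nondecreasing.

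Consider the function $f$ chosen at the end of a stage $j\ge K$. The representative $w$ of any $x\in L(f,1/j)$ belongs to $L(f,2/j)$ and has been measured in this stage. Consequently
$$|f(x)-Q(x)|\le\delta_j/2+2K\delta_j/(4j)\le\delta_j.$$
By (7), $v\le q_{\min}+1/j$ at the end of every such stage. Since $v$ is eventually nondecreasing, we have $v\le q_{\min}$ from the time that $k$ becomes constant.

Let the $l$-th measurement be made at $w_l$, in stage $j_l$, with chosen function $f_l$. For large $l$,
$$Q(w_l)\le q_{\min}+2/j_l+|Q-f_l|(w_l). \tag{8}$$
Consistency also gives
$$|Q-f_l|(w_{l'})\le K/j_{l'}\quad\text{for } l'<l. \tag{9}$$
Suppose that the last term of (8) exceeds some $\eta>0$ infinitely often. The functions $Q-f_l$ are equicontinuous and $B$ is compact. Among those indices we can therefore find arbitrarily large $l'<l$ with $w_{l'}$ so close to $w_l$ that $|Q-f_l|(w_{l'})>\eta/2$. This contradicts (9). Thus $Q(w_l)\to q_{\min}$. Every trial belongs to a measurement, so the method is strongly optimal. ∎

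**Lemma A.3.** *Let $\mathcal F$ be $\sigma$-compact. Suppose that whenever $f,Q\in\mathcal F$ agree near a minimizer $y$ of $f$, the point $y$ also minimizes $Q$. Then $\mathcal F$ is locally testable.*

**Proof of Lemma A.3.** For each $j$ there is $\delta>0$ with the following property. If $f,Q\in\mathcal F_j$, if $y$ minimizes $f$, and if $|f-Q|\le4\delta$ on the open $1/j$-ball about $y$, then $Q(y)\le q_{\min}+1/j$. Otherwise a limit of triples $(f,Q,y)$ would contradict the hypothesis.

Choose a finite set $W$ such that each point of $B$ has a representative within distance $1/j$ at which every member of $\mathcal F_j$ differs by at most $\delta$. The test $T_j(R)$ estimates $Q$ on $W\cap R$, with all errors at most $\delta$ with probability at least $2/3$. It accepts if some $f\in\mathcal F_j$ is within $\delta$ of the estimates and has a minimizer $y$ whose open $2/j$-ball lies in $R$.

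Assume that $Q\in\mathcal F_j$, that $2/j\le\epsilon$, and that the estimates are accurate. If $R$ contains the $\epsilon$-ball about a minimizer of $Q$, the choice $f=Q$ causes acceptance. Conversely, acceptance gives $|f-Q|\le4\delta$ on the open $1/j$-ball about $y$. Then $R$ contains the point $y$ with $Q(y)\le q_{\min}+\epsilon$. ∎

**Proof of Corollaries 1 and 2.** With unique minimizers, freedom from decoys implies the hypothesis of Lemma A.3, and hence (A). A summable rate gives strong optimality by the Borel–Cantelli lemma, and strong optimality excludes decoys. By Theorem 1, (A) holds if and only if some rate $o(1/n)$ is attainable. This proves Corollary 1.

The functions for which a given method succeeds with probability one form a Borel class. That class is free of decoys by the first part of the proof of Theorem 2. Conversely, by inner regularity, every Borel class of $\Pi$-measure one contains a $\sigma$-compact class of measure one. Theorem 2 applies to the latter. ∎

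**Proof of Examples (ii) and (iii).** Both classes are free of decoys by inspection. In (ii), suppose that a method is strongly optimal. The sets
$$\left\{\theta:\mathbf P_{(\theta,2)}\{X_n=1\text{ for all }n>m\}\ge\tfrac12\right\}$$
are closed, because the probability is a decreasing limit of continuous functions of $\theta$. They cover the irrationals. By Baire's theorem, one of them contains an interval and hence a rational $\theta$. Lemma A.1 shows that the method fails for $(\theta,-1)$ with positive probability.

In (iii), Theorem 2 supplies a strongly optimal method. Suppose that some method attains a summable rate. By Baire's theorem there are an open interval $I$ and a constant $C$ such that both $(\theta,\theta,2)$ and $(\theta,2,\theta)$ satisfy $p_n(\cdot,\frac12)\le Cr_n$ for all $n$ and $\theta\in I$.

Choose $\theta\in G\cap I$ and $m$ such that, under $(\theta,2,2)$, the method stays at point 1 after time $m$ with probability greater than $1/2$. Given $T>m$, choose $\theta'\in H\cap I$ so close to $\theta$ that, under $(\theta',2,2)$, it stays there during $(m,T]$ with probability greater than $1/2$. Staying there forever after $m$ has probability zero, by comparison with $(\theta',-1,-1)$ in Lemma A.1.

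Hence, with probability at least $1/4$, the first departure after $m$ occurs after $T$ and goes to a specified one of the points 2 and 3. Apply Lemma A.1, stopped at that departure, to whichever of $(\theta',\theta',2)$ and $(\theta',2,\theta')$ has value 2 at that point. It gives $C\sum_{n>T}r_n\ge e^{-4m}/16$ for every $T$, a contradiction. ∎

**Lemma A.4.** *Assume* (4). *For every $k$ there is an integer $p(k)$ such that, if $f\in\mathcal F_k-\mathcal F_k$ and $\|f\|\ge1/k$, then $\max_c|f|\ge s^{p(k)}$ on every axis-parallel cube $c\subseteq B$ of side $s\le1/2$.*

**Proof of Lemma A.4.** These functions form a compact set in $C^\infty(B)$, and none of them vanishes to infinite order anywhere. By compactness there are $l$ and $a>0$ such that $\max_{|\alpha|\le l}|\partial^\alpha f(x)|\ge a$ for all such $f$ and all $x$.

Norms on polynomials of degree at most $l$ are equivalent. The Taylor polynomial of $f$ at a corner of $c$ therefore has maximum modulus at least $a's^l$ on $c$, with $a'>0$ independent of $f$ and $c$. The remainder is uniformly $O(s^{l+1})$. This gives the lower bound $a's^l/2$ for $s\le s_0$. A larger cube contains one of side $s_0$. A sufficiently large $p(k)$ covers both cases. ∎

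**Proof of Theorem 3.** Assume (4). Two members of $C^M$ that agree on a nonempty open set are equal. Lemmas A.3 and A.2 therefore give the first assertion of (a).

For the second, take $Q=x_1$ and $Q'=x_1-2x_1^2$. If $Q(X_n)\to0$ in probability under $\mathbf P_Q$, there is $s_n=o(n)$ such that the event
$$\Big\{\sum_{i\le n}(Q-Q')^2(X_i)\le s_n,\quad Q'(X_n)>-\tfrac12\Big\}$$
has $\mathbf P_Q$-probability tending to one. Since $\min Q'=-1$, Lemma A.1 gives $p_n(Q',\frac12)\ge e^{-o(n)}$.

For (c), let $p$ be a positive integer and put $Q'=Q-t(Q-q_{\min})^p$. Choose $t$ so large that $\min Q'<q_{\min}$. On the event $\{\sum_n(Q(X_n)-q_{\min})^{2p}\le s\}$ we have $Q'(X_n)\to q_{\min}$. This event is therefore null under $\mathbf P_{Q'}$, and by Lemma A.1 it is null under $\mathbf P_Q$. Since $s$ and $p$ are arbitrary, (c) follows.

For (b), we use progressive exclusion and check the past exclusions by extrapolation. Put $\epsilon_j=2^{-j}$. Stage $j$ works in a nonempty union $R_j$ of closed dyadic cells of side $4^{-j}$, starting with $R_1=B$. Let $k_j$ increase slowly to infinity. Each stage has three steps.

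*Estimation.* For each cell $c$ of $R_j$, average $8^j$ evaluations at its center to obtain $y_j(c)$. Call the stage *faulty* if $|Q(x)-y_j(c)|>\epsilon_j$ for some such $c$ and some $x\in c$. Since $Q$ is Lipschitz and $\sum_j4^{jd}\exp(-2^j/8)<\infty$, only finitely many stages are faulty, with probability one.

*Extrapolation.* Put $k=k_j$ and $\delta=4^{-jp(k)}/8$. In one cell of $R_j$, take a grid fine enough to approximate the values of every member of $\mathcal F_k$ to within $\delta$. Measure $Q$ on this grid to accuracy $\delta$, with total error probability at most $2^{-j}$. Choose $f_j\in\mathcal F_k$ within $\delta$ of the measurements, or put $f_j=0$ if there is none. If $Q\in\mathcal F_k$ and the measurements are accurate, then $|f_j-Q|\le4\delta$ on the cell. By Lemma A.4, with probability one,
$$\|f_j-Q\|\le1/k_j\quad\text{for all large } j. \tag{10}$$

*Exclusion or restart.* Examine every stage $i\le j$ since the last restart. If
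$$|f_j(x)-y_i(c)|>\epsilon_i+1/k_j$$
for some cell $c$ of $R_i$ and some $x\in c$, restart with $R_{j+1}=B$. Otherwise let $R_{j+1}$ be the union of the cells with $y_j(c)\le\min_{c'}y_j(c')+2\epsilon_j$.

Once (10) holds, a restart requires a faulty stage since the previous restart. Thus there are finitely many restarts. No stage after the last restart is faulty, because (10) would eventually expose its error. From that time on, $R_j$ contains all minimizers, and $Q\le q_{\min}+4\epsilon_j$ on $R_{j+1}$. Hence every trial in a sufficiently late stage $j$ satisfies $Q(X_n)\le q_{\min}+8\epsilon_j$.

For fixed $k$, the grid sizes and repetition counts are polynomial in $2^j$. The first $j$ stages therefore use at most $2^{jA(k_j)}$ evaluations, for some nondecreasing function $A$. For each fixed $A$, the hypothesis on $h_n$ gives
$$\min_{n\le2^{jA}}h_n\ge8\epsilon_j\quad\text{for all large } j.$$
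Letting $k_j$ increase slowly enough preserves this inequality with $A=A(k_j)$. This proves (b).

Finally, suppose that (4) fails, and take $Q=x_1$. A strongly optimal method visits $\{x_1>1/2\}$ only finitely often. With positive probability it therefore avoids some fixed rational ball in that region. Subtracting a suitable function supported in this ball lowers the minimum without changing those runs. This rules out strong optimality, with or without noise.

If the rate $1/n$ were attainable, then $\mathbf E_QN_n(\frac12)\le C\log n$ for $n\ge2$ and some $C$. Choose $J\ge32C$ functions $\phi_l\in C^M$ with disjoint supports in $\{x_1>1/2\}$ and $\max\phi_l=\|\phi_l\|=1$. For some $l$ and infinitely many $n$, the expected number of visits to the support of $\phi_l$ by time $n$ is at most $(C/J)\log n$.

For large such $n$, with probability at least $1/2$, there are at most $4(C/J)\log n$ visits and $X_n$ is outside the support. Lemma A.1 gives
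$$p_n(Q-2\phi_l,\tfrac12)\ge\tfrac14n^{-16C/J}\ge\tfrac14n^{-1/2},$$
a contradiction. ∎

**Proof of Theorem 4.** If $0\ne h\in V(Q,\epsilon)$, then $Q$ is a decoy for $Q+th$ for a suitable real $t$. Conversely, the difference of the two functions in (2) is a nonzero member of $V(f,\epsilon)$. Part (a) follows from Theorem 2.

For (b), suppose first that all the spaces are finite-dimensional. Let $\mathcal F_j$ be the ball of radius $j$ in $\mathcal F$. Call $W\subseteq B$ *determining* if no nonzero member of $\mathcal F$ vanishes on $W$. By compactness, a determining set has a finite subset on which agreement of two members of $\mathcal F_j$ forces uniform distance less than $1/j$.

We maintain an open set $U_j$ and a finite set $E_j$ of evaluated points such that $U_j\cup E_j$ is determining. Initially $U_1=B$ and $E_1=\emptyset$. In stage $j$, obtain the values of $Q$ on a finite subset of $U_j\cup E_j$ as above, making at least one evaluation in $U_j$. From a fixed finite $1/j$-net of $\mathcal F_j$, choose the first $f_j$ that is within $1/j$ of a member of $\mathcal F_j$ matching these values. Put $f_j=0$ if there is none. Set $U_{j+1}=L(f_j,1/j)$.

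The space $V(f_j,1/j)$ is finite-dimensional and $U_j\cup E_j$ is determining. Some finite subset of $U_j\cup E_j$ therefore separates the members of this space. Evaluate the new points of that subset, and let $E_{j+1}$ consist of all points evaluated so far. Then $U_{j+1}\cup E_{j+1}$ is determining.

All trials of stage $j$ lie in $U_j$. Once $Q\in\mathcal F_j$, we have $\|f_j-Q\|\le2/j$, and hence $Q\le q_{\min}+5/j$ on $U_{j+1}$. This deterministic method is strongly optimal.

Conversely, let $V(Q,\epsilon)$ be infinite-dimensional. Choose linearly independent $h_i$ in it with Banach norm at most $2^{-i}$. Put $h=\sum_i\zeta_ih_i$, where the $\zeta_i$ are independent standard normal variables. With probability one, $h\in V(Q,\epsilon)$.

Run a strongly optimal method on $Q+h$. The event $\|h\|<\epsilon/2$ has positive probability, and on it all but finitely many trials lie in $L(Q,\epsilon)$ almost surely. Hence, for some $m$, the event
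$$D=\{X_n\in L(Q,\epsilon)\text{ for all }n>m\}$$
has positive probability. Since $h$ vanishes on $L(Q,\epsilon)$, the event $D$ is determined by the seed and the first $m$ observations.

Given these data, $(\zeta_i)$ is a standard Gaussian sequence conditioned on at most $m$ linear equations. As $x$ ranges over a countable dense subset of $B$, the vectors $(h_i(x))_i$ span an infinite-dimensional space. For some such $x$, the conditional law of $h(x)$ is therefore a nondegenerate normal law. It follows that
$$\mathbf P\big(D\cap\{\min(Q+h)<\min Q\}\big)>0.$$
On this event the method fails, a contradiction. ∎
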